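# A Short Proof of Edge-of-Stability for Adam on a One-Dimensional Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fong and Yang showed that uncorrected Adam on a one-dimensional quadratic is pushed toward its frozen stability threshold from both sides. Below the threshold, they use a matrix Lyapunov inequality and a uniform contraction rate. We give a proof that needs neither. Multiplying two linear relations gives an exact energy identity, and summing that identity finishes the argument. The proof weakens the hypothesis $\beta_2>\beta_1^2$ to $\beta_2>\beta_1^4$ and moves the certified cutoff closer to the threshold. We also recover the subcritical rate estimates with better constants, and we correct one explicit supercritical exit-time bound, which can fail for very narrow bands.

## 1 Introduction

Full-batch training with Adam [Kingma and Ba, 2015] tends to settle at the *edge of stability* (EoS). There the preconditioned sharpness hovers near the level at which the method would become linearly unstable if its preconditioner were held fixed [Cohen et al., 2022]. The analogous behavior of gradient descent [Cohen et al., 2021] requires the curvature to change along the trajectory. Fong and Yang [2026a], cited below as FY, proved that Adam produces it even at constant curvature. We ask how little is needed to prove their theorem.

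The setting is $f(x)=\tfrac12x^2$, where Adam without bias correction reads

$$m_{t+1}=\beta_1m_t+(1-\beta_1)x_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)x_t^2,\qquad x_{t+1}=x_t-\frac{\eta\,m_{t+1}}{\sqrt{v_{t+1}}+\varepsilon}.\tag{1}$$

The main result of FY concerns a normalized sharpness $w_t$, whose threshold is $2$. No trajectory stays below a level smaller than an explicit cutoff $\overline W<2$. Above the threshold, a trajectory with aligned position and momentum leaves every band $w_t\ge2+\delta$, while a misaligned one contracts.

The difficulty lies below the threshold. FY factor the determinant of a matrix Lyapunov inequality with two free weights and apply Sylvester's criterion. They extract a contraction rate from a Schur complement and an eigenvalue bound, and then use that rate in an induction. We replace these steps by the identity

$$h_{t+1}^2-\beta_1^2h_t^2=\Big(\frac2{w_{t+1}}-1\Big)\big(x_t^2-x_{t+1}^2\big),$$

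where $h_t$ is their momentum coordinate. It exhibits an energy that drops by a multiple of $h_t^2$ at each step. This energy does not contract, since it is unchanged when $h_t=0$. But its drops are summable, and that alone forces $w_t$ to rise.

Appendix B contains the whole proof of the main theorem (Theorem 3.1), starting from (1). Appendices C and D treat the rate estimates and the exceptional trajectories, on which the theorem does not depend. No result of FY is assumed. We recover every proposition, lemma and corollary of their Section 3, except for the explicit bound in their Eq. (13). We prove that bound for $\delta\ge(1-\beta_2)/2$, show that it can be false for small $\delta$, and give a replacement valid for all $\delta>0$.

## 2 Mathematical formulation and an exact identity

### 2.1 The distance to the stability threshold

Unless stated otherwise, $0<\beta_1<1$, $0\le\beta_2<1$, $\eta,\varepsilon>0$ and $v_0\ge0$. Following FY, put

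$$c:=\frac{1-\beta_1}{1+\beta_1},\qquad w_t:=\frac{c\eta}{\sqrt{v_t}+\varepsilon},\qquad w_{\max}:=\frac{c\eta}{\varepsilon},\qquad h_t:=\frac{m_t}{c}+x_t,\tag{2}$$

and assume $w_{\max}>2$. A state is *subcritical* if $w_t<2$ and *supercritical* if $w_t>2$. It is *aligned* if $x_th_t>0$ and *misaligned* if $x_th_t<0$. We measure the distance to the threshold by the *margin*

$$u_t:=\frac2{w_t}-1=\frac{2\sqrt{v_t}}{c\eta}-\kappa,\qquad \kappa:=1-\frac2{w_{\max}}\in(0,1),\tag{3}$$

which is positive exactly at subcritical states.

**Lemma 2.1 (Difference, sum and product).** *Every step of (1) satisfies*

$$h_{t+1}-\beta_1h_t=x_t+x_{t+1},\qquad h_{t+1}+\beta_1h_t=u_{t+1}(x_t-x_{t+1}),\tag{4}$$

*and therefore*

$$h_{t+1}^2-\beta_1^2h_t^2=u_{t+1}\big(x_t^2-x_{t+1}^2\big).\tag{5}$$

The only other ingredient is that the margin cannot shrink quickly. With $s:=\sqrt{\beta_2}$, define for $0<w<2$ and $0<b<s$

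$$K(w):=\frac1s\Big(1+(1-s)\kappa\,\frac{w}{2-w}\Big),\qquad W(b):=\frac{2(s-b)}{s-b+b(1-s)\kappa}\in(0,2).\tag{6}$$

**Lemma 2.2 (Slow loss of margin).** *Let $\beta_2>0$ and $0<w<2$. If $w_{t+1}\le w$, then $u_t\le K(w)\,u_{t+1}$. For $0<b<s$, one has $bK(w)<1$ exactly when $w<W(b)$.*

The function $W$ is strictly decreasing. When $\beta_2>\beta_1^2$, the cutoff of FY is

$$\overline W=W(\beta_1)=\frac{2(\sqrt{\beta_2}-\beta_1)}{\sqrt{\beta_2}(1-\beta_1)-2\beta_1(1-\sqrt{\beta_2})/w_{\max}}.$$

### 2.2 Illustrative example: no momentum

At a subcritical state, define the energy

$$E_t:=x_t^2+\frac{h_t^2}{u_t}.\tag{7}$$

For $\beta_1=0$, identity (5) says that $E_{t+1}=x_t^2$, so a subcritical step discards the second term of the energy. With momentum, the step retains the fraction $\beta_1^2u_t/u_{t+1}$ of that term. By Lemma 2.2, this fraction is less than one below $W(\beta_1^2)$.

## 3 Analysis of Adam with positive momentum

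The following theorem contains Corollary 3.2, Lemma 3.4 and the corrected Corollary 3.5 of FY. It is proved in Appendix B. The other results of this section are proved in Appendix C (subcritical) and Appendix D (supercritical).

**Theorem 3.1 (Restoring behavior toward the edge).** *Let $0<\beta_1<1$ and $w_{\max}>2$.*

(i) *Subcritical passage. If $\beta_2>\beta_1^4$ and $0<w<W(\beta_1^2)$, then every trajectory has $w_t>w$ for infinitely many $t$. In particular, this holds if $\beta_2>\beta_1^2$ and $0<w\le\overline W$.*

(ii) *Aligned exit. If $w_{t+1}>2$ and $x_th_t>0$, then $x_{t+1}h_{t+1}>0$ and $|x_{t+1}|>(w_{t+1}-1)|x_t|$. If $x_Th_T>0$ and $\delta>0$, then $\tau:=\inf\{n\ge1:w_{T+n}<2+\delta\}$ satisfies*

$$\tau\le1+\frac{\log\big(1+\tfrac14(2\delta+1-\beta_2)\,Q\big)}{2\log(1+\delta)},\qquad Q:=\frac{(c\eta)^2}{(1-\beta_2)x_T^2}.\tag{8}$$

*Hence an aligned trajectory that stays supercritical has $\liminf_tw_t=2$.*

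(iii) *Misaligned contraction. If $w_{t+1}>2$ and $x_{t+1}h_{t+1}\le0$, then $|x_{t+1}|\le|x_t|/(w_{t+1}-1)$. The inequality is strict if $x_{t+1}h_{t+1}<0$.*

For $(\beta_1,\beta_2)=(0.9,0.999)$ and large $w_{\max}$, part (i) raises the cutoff from $\overline W\approx1.991$ to $W(\beta_1^2)\approx1.996$.

### 3.1 Subcritical refinements

Theorem 3.1 needs no contraction rate, but identity (5) also provides one. We state it for the functional used by FY,

$$\Psi_t:=x_t^2+\beta_1\frac{h_t^2}{u_t}=x_t^2+\frac{\beta_1w_t}{2-w_t}\,h_t^2.$$

**Proposition 3.2 (Contraction rate).** *Let $\beta_2>\beta_1^2$ and $0<a\le w_t,w_{t+1}\le w<\overline W$. Then*

$$\Psi_{t+1}\le\big(1-\delta_*(a,w)\big)\Psi_t,\qquad \delta_*(a,w):=\tfrac12\big(1-\beta_1K(w)\big)\min\{a(2-a),\,w(2-w)\}\in(0,1).\tag{9}$$

*In particular, $\Psi_{t+1}<\Psi_t$ whenever $\Psi_t>0$ and $w_t,w_{t+1}<\overline W$.*

This implies Proposition 3.1 of FY. Indeed, with $\theta(y):=y/(2-y)$, the rate in their Eq. (51) is $\delta_*(a,w)$ multiplied by

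$$\frac{(1-\beta_1)\,\beta_1\theta(a)}{(1+\beta_1\theta(w))\max\{1,\beta_1\theta(w)\}}<1.$$

**Corollary 3.3 (Passage time).** *Let $\beta_2>\beta_1^2$ and $w_T\le w<\overline W$. Set*

$$a:=\frac{c\eta}{\sqrt{\max\{v_T,\Psi_T\}}+\varepsilon},\qquad\lambda:=\max\{\beta_2,\,1-\delta_*(a,w)\},\qquad C:=\frac{2(1-\beta_2)}{1-\lambda}.$$

*Then $w_{T+n}>w$ for some*

$$1\le n\le1+\frac2{1-\lambda}\log\frac{v_T+C\Psi_T}{(c\eta/w-\varepsilon)^2}.\tag{10}$$

Corollary E.2 of FY assumes $w_{\max}>4$. In that case $c\eta/w-\varepsilon>c\eta/4$ and our $\lambda$ is at most theirs, so (10) implies their bound.

#### 3.1.1 Subcritical cycles

Some orbits never reach the threshold. The following example is due to FY, and we include a condensed verification for completeness.

**Proposition 3.4 (Four-cycles).** *Let $\varepsilon=0$, $\sqrt2-1\le\beta_1<1$, $0\le\beta_2\le\beta_1^2$ and $\eta>0$. Then (1) has an orbit of prime period four on which $w_t<2$ throughout.*

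### 3.2 Supercritical refinements

For $0<\delta\le1$, Corollary 3.5 of FY asserts that an aligned state with $w_T\ge2+\delta$ satisfies

$$\tau\le1+\delta^{-1}\log(1+\delta Q).\tag{11}$$

Since $2\log(1+\delta)\ge\delta$ in this range, (8) gives (11) whenever $\delta\ge(1-\beta_2)/2$. Some restriction is necessary. The right side of (11) is at most $1+Q$ for every $\delta$, whereas $\tau\to\infty$ as $\delta\downarrow0$ on a trajectory that stays supercritical. Aligned trajectories of this kind exist.

**Proposition 3.5 (An aligned trajectory that never crosses the edge).** *Let $\beta_1=\beta_2=\frac12$, $\varepsilon=600$, $c\eta=1202$ and $(x_0,h_0,v_0)=(\frac12,\frac1{20},0)$. Then $x_th_t>0$ and $w_t>2$ for all $t$. Hence (11) fails at $T=0$ for all sufficiently small $\delta$.*

**Convergence above the edge.** The contraction in Theorem 3.1(iii) can also last forever. FY prove this by building nested shooting intervals for a slope recursion. We obtain it directly from the connectedness of $\mathbb R$.

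**Proposition 3.6 (Persistent misalignment).** *Let $v_0>0$ satisfy $w_0>2$, and let $0<x_0\le\sqrt{v_0}$. There is an $m_0$ such that, for all $t\ge0$,*

$$x_th_t<0,\qquad w_t\ge w_0,\qquad |x_t|\le(w_0-1)^{-t}x_0.$$

*Consequently $(x_t,m_t,v_t)\to(0,0,0)$ and $w_t\to w_{\max}$.*

## 4 Conclusion

Adam's restoring behavior on a quadratic follows from the two linear relations (4) and the recursion for $v_t$. Below the edge, the product of the relations gives an energy with summable drops. Above the edge, reading the step forward gives expansion and reading it backward gives contraction. The argument does not decide for which parameters every trajectory satisfies $\limsup_tw_t\ge2$.

## A Related Work

**Edge of stability.** Cohen et al. [2021, 2022] documented the phenomenon for gradient descent and for adaptive methods. Bai et al. [2026] analyze threshold crossing on a scalar quadratic without momentum, and Loh et al. [2026] study RMSProp on positive-definite quadratics. For Adam, Bock and Weiß [2019] found limit cycles, and Regis and Chewi [2026] give a continuous-time model of the EoS regime.

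**The theorem of Fong and Yang.** The restoring theorem and Propositions 3.4 and 3.6 are due to FY. We also take from them the coordinate $h_t$, the functional $\Psi_t$, the estimate in Lemma 2.2 (their Eq. (46)), and the sign argument for aligned steps. The geometric sum behind (8) is the one they use for $\beta_1=0$. The condition $\beta_2>\beta_1^4$ appears in their treatment of the different regime $w_{\max}<2$.

Our contribution is the use of (4)–(5) with a summation argument, and the backward reading of a supercritical step. In their notation, (5) says that the matrix $D(y,Y;w)$ vanishes at the corner $(y,Y)=(\beta_1^2\theta(w),\theta(w))$ of their region of admissible weights. They work inside that region, where they prove and quantify positive definiteness.

The expanded paper [Fong and Yang, 2026b] collects these results into one theorem for rank-one quadratics, with the same hypothesis $\beta_2>\beta_1^2$ and the same cutoff $\overline W$ (see Remark B.1). Its main text again describes an adaptive Lyapunov proof. We have not examined its appendices, so our step-by-step comparison and our correction of (11) refer to FY only.

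**Energies for momentum methods.** The identity has a classical source. The update (12) below is a damping of $h$ followed by a Störmer–Verlet step for a harmonic oscillator, and such a step conserves a modified quadratic energy [Hairer et al., 2003]. França et al. [2019] and Muehlebach and Jordan [2020] develop the symplectic view of momentum methods. Orvieto [2023] uses the Verlet invariant to analyze heavy ball on quadratics. Placing the variable coefficient under the momentum term, as in (7), is the device of the Sonin–Pólya theorem [Szegő, 1975, §7.31]. The proof of Proposition 3.6 is an elementary case of the topological method of Ważewski [1947].

## B Proof of the main theorem

### B.1 Proof of Lemma 2.1

*Proof.* Let $p:=m_{t+1}/c$. Since $(1-\beta_1)/c=1+\beta_1$, equations (1) and (2) give

$$p=\beta_1h_t+x_t,\qquad x_{t+1}=x_t-w_{t+1}p,\qquad h_{t+1}=p+x_{t+1}.\tag{12}$$

Thus $h_{t+1}-\beta_1h_t=x_t+x_{t+1}$ and $h_{t+1}+\beta_1h_t=2p-(x_t-x_{t+1})$. Substituting $p=(x_t-x_{t+1})/w_{t+1}$ gives (4). The product of the two relations is (5). □

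### B.2 Proof of Lemma 2.2

*Proof.* By (3), the inequality $v_{t+1}\ge\beta_2v_t$ reads $u_{t+1}+\kappa\ge s(u_t+\kappa)$. Since $u_{t+1}\ge(2-w)/w$,

$$s\,u_t\le u_{t+1}+(1-s)\kappa\le s\,K(w)\,u_{t+1}.$$

Clearing denominators turns $bK(w)<1$ into $b(1-s)\kappa\,w<(s-b)(2-w)$, which is $w<W(b)$. □

### B.3 Proof of Theorem 3.1

*Proof of (i).* Suppose that $w_t\le w$ for all $t\ge T$. For these $t$ we have $u_t\ge(2-w)/w>0$, and (5) and Lemma 2.2 give

$$0\le E_{t+1}=x_t^2+\frac{\beta_1^2h_t^2}{u_{t+1}}\le E_t-\big(1-\beta_1^2K(w)\big)\frac{h_t^2}{u_t},\qquad \beta_1^2K(w)<1.\tag{13}$$

Hence $x_t^2\le E_T$ and $\sum_{t\ge T}h_t^2/u_t<\infty$. As an exponential average of the $x_t^2$, the sequence $v_t$ is bounded. So is $u_t$, and therefore $h_t\to0$. By (4), both $x_t+x_{t+1}$ and $x_t-x_{t+1}$ tend to zero. Thus $x_t\to0$, so $v_t\to0$ and $w_t\to w_{\max}>2$, a contradiction. □

For the remaining parts, write $w'=w_{t+1}$. Eliminating $p$ from (12) by its first equation, or by its last, gives

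$$-x_{t+1}=(w'-1)x_t+\beta_1w'h_t,\qquad -h_{t+1}=(w'-2)x_t+\beta_1(w'-1)h_t,\tag{14}$$

$$-x_t=(w'-1)x_{t+1}-w'h_{t+1}.\tag{15}$$

*Proof of (ii).* For $w'>2$, all four coefficients on the right of (14) are positive. So both coordinates of an aligned state change sign, and $|x_{t+1}|>(w'-1)|x_t|$. Put $A:=(1+\delta)^2$. For $1\le n<\tau$, it follows that

$$\frac{(c\eta)^2}{(2+\delta)^2}>v_{T+n}\ge(1-\beta_2)x_T^2\sum_{j=0}^{n-1}\beta_2^{\,n-1-j}A^j\ge(1-\beta_2)x_T^2\,\frac{A^n-1}{A-\beta_2}.$$

Since $A-\beta_2=\delta(2+\delta)+1-\beta_2$, we get $A^n<1+\frac14(2\delta+1-\beta_2)Q$, which proves (8). An aligned trajectory that stays supercritical stays aligned. Then (8) applies at every later time and for every $\delta>0$, so $\liminf_tw_t=2$. □

*Proof of (iii).* If $x_{t+1}h_{t+1}\le0$, then (15) gives $|x_t|=(w'-1)|x_{t+1}|+w'|h_{t+1}|$. □

*Remark B.1 (Rank one).* For $f(x)=\frac L2(\nu^\top x)^2$ with $\|\nu\|=1$ and $m_0=v_0=0$, Fong and Yang [2026b] reduce Adam to (12) and the scalar recursion for $v_t$, with

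$$w_t=c\eta L\sum_i\frac{\nu_i^2}{L|\nu_i|\sqrt{v_t}+\varepsilon},\qquad w_{\max}=\frac{c\eta L}{\varepsilon}.$$

A weighted harmonic mean of positive affine functions is concave. Hence $u_t+\kappa$ is a concave, increasing, unbounded function of $\sqrt{v_t}$ that vanishes at zero, and $u_{t+1}+\kappa\ge s(u_t+\kappa)$ still holds. The proofs of (i) and (iii) apply unchanged. In (ii), $\tau$ is still finite because $w_t\ge2+\delta$ bounds $v_t$.

## C Proofs for the subcritical refinements

### C.1 Proof of Proposition 3.2

*Proof.* Put $e_t:=h_t^2/u_t$ and $g:=1-\beta_1K(w)$. Lemma 2.2 and $K(w)>1$ give $0<g<1-\beta_1$ and $\beta_1h_t^2/u_{t+1}\le(1-g)e_t$. By (5),

$$\Psi_t-\Psi_{t+1}=(1-\beta_1)e_{t+1}+\beta_1e_t-\frac{\beta_1^2h_t^2}{u_{t+1}}\ge g\,(e_{t+1}+\beta_1e_t).$$

Let $w'=w_{t+1}$ and $\mu:=w'(2-w')$, so that $(2-w')^2/u_{t+1}=\mu$ and $(w'-1)^2=1-\mu$. The second equation of (14) gives

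$$\mu x_t^2=\frac{\big(h_{t+1}+\beta_1(w'-1)h_t\big)^2}{u_{t+1}}\le2e_{t+1}+2(1-\mu)\beta_1e_t.$$

Adding $\mu\beta_1e_t$ yields $\mu\Psi_t\le2(e_{t+1}+\beta_1e_t)$. Hence $\Psi_t-\Psi_{t+1}\ge\frac12g\mu\Psi_t$. By concavity, $\mu\ge\min\{a(2-a),w(2-w)\}$. □

### C.2 Proof of Corollary 3.3

*Proof.* Suppose that $w_T,\dots,w_{T+j}\le w$. On this interval $\Psi_t$ is nonincreasing, so $x_t^2\le\Psi_T$, $v_t\le\max\{v_T,\Psi_T\}$ and $w_t\ge a$. For $T\le t<T+j$, (9) then gives

$$v_{t+1}+C\Psi_{t+1}\le\lambda v_t+(1-\beta_2+\lambda C)\Psi_t\le\tfrac{1+\lambda}2\,(v_t+C\Psi_t).$$

Therefore $(c\eta/w-\varepsilon)^2\le v_{T+j}\le\exp\big(-\tfrac{1-\lambda}2j\big)(v_T+C\Psi_T)$. Solving for $j$ proves (10). □

### C.3 Proof of Proposition 3.4

*Proof.* Following FY, we seek positions $\xi,\,y\xi,\,-\xi,\,-y\xi$ with $\xi>0$ and $0<y<1$. With $k:=(1-\beta_1)/(1+\beta_1^2)$, the first two steps of the moment recursions are solved by

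$$m_1=k\xi(1-\beta_1y),\quad m_2=-m_0=k\xi(\beta_1+y),\quad v_1=\xi^2\,\frac{1+\beta_2y^2}{1+\beta_2},\quad v_2=v_0=\xi^2\,\frac{\beta_2+y^2}{1+\beta_2}.$$

By the symmetry $(x,m)\mapsto(-x,-m)$, it remains to satisfy the first two position updates. These read

$$\sqrt{v_1}=\eta k\,\frac{1-\beta_1y}{1-y},\qquad\sqrt{v_2}=\eta k\,\frac{\beta_1+y}{1+y}.\tag{16}$$

The first determines $\xi$. The second then becomes

$$F(y):=\left[\frac{(\beta_1+y)(1-y)}{(1+y)(1-\beta_1y)}\right]^2-\frac{\beta_2+y^2}{1+\beta_2y^2}=0.$$

A root in $(0,1)$ exists because $F(0)=\beta_1^2-\beta_2\ge0$, $F'(0)=2\beta_1(1-\beta_1)^2>0$ and $F(1)=-1$. The four positions are distinct. Both quantities in (16) exceed $\eta k\beta_1$, so

$$w_t<\frac{c}{k\beta_1}=\frac{1+\beta_1^2}{\beta_1(1+\beta_1)}\le2,$$

where the last inequality uses $\beta_1\ge\sqrt2-1$. □

## D Proofs for the supercritical refinements

### D.1 Proof of Proposition 3.5

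*Proof.* Here $w_t-2=2(1-\sqrt{v_t})/(600+\sqrt{v_t})$, so $v_t<1$ implies $0<w_t-2\le(1-v_t)/300$. With $d_t:=1-|x_t|$, we show by induction that

$$x_th_t>0,\qquad0<1-v_t\le4d_t,\qquad|h_t|\le d_t/10.$$

This holds at $t=0$. If it holds at $t$, then $0<d_t<1$ and

$$0<1-v_{t+1}=\tfrac12(1-v_t)+\tfrac12(1-x_t^2)\le3d_t.$$

So $\alpha:=w_{t+1}-2$ lies in $(0,d_t/100]$. By (14), the next state is aligned and

$$|x_{t+1}|-|x_t|=\alpha|x_t|+\tfrac{2+\alpha}2|h_t|\le\tfrac14d_t,\qquad|h_{t+1}|=\alpha|x_t|+\tfrac{1+\alpha}2|h_t|\le\tfrac3{40}d_t.$$

Thus $d_{t+1}\ge\frac34d_t$, which gives $1-v_{t+1}\le4d_{t+1}$ and $|h_{t+1}|\le d_{t+1}/10$. □

### D.2 Proof of Proposition 3.6

*Proof.* Varying $m_0$ amounts to varying $h_0\in\mathbb R$. Let $U_+$ be the set of $h_0$ for which, at some time $t$, we have $w_0,\dots,w_t>2$ and both coordinates of $(-1)^t(x_t,h_t)$ are positive. Define $U_-$ in the same way with both coordinates negative.

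These sets are open by continuity. They are disjoint, because a supercritical step reverses both signs of an aligned state. The set $U_+$ contains every $h_0>0$. The set $U_-$ contains every sufficiently negative $h_0$, by (14), since $w_1\ge w_0$ does not depend on $h_0$. As $\mathbb R$ is connected, some $h_0$ lies in neither set. Fix it, and note that $x_0h_0\le0$.

Suppose that $v_j\le v_0$ and $|x_j|\le(w_0-1)^{-j}x_0$ for all $j\le t$, as is true for $t=0$. Then $v_{t+1}\le v_0$, so $w_0,\dots,w_{t+1}$ are all at least $w_0>2$. The choice of $h_0$ forces $x_{t+1}h_{t+1}\le0$, and Theorem 3.1(iii) gives $|x_{t+1}|\le|x_t|/(w_0-1)$. By induction, both bounds hold for all $t$ and no state is aligned.

The linear map in (14) has determinant $\beta_1\ne0$, so $(x_t,h_t)$ is never $(0,0)$. If exactly one coordinate vanished, (14) would make the next state aligned. Hence $x_th_t<0$ for all $t$. Finally, $m_t$ and $v_t$ are exponential averages of sequences tending to zero, so they tend to zero and $w_t\to w_{\max}$. □
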